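\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=\upshape(\roman*),leftmargin=*}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pseed}{\mathbb{P}}
\newcommand{\uex}{\overline{E}}
\newcommand{\lphi}{\underline{\varphi}}
\newcommand{\uphi}{\overline{\varphi}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title[Precise Interpretations Require Infinite Hindsight]{Precise Interpretations of Imprecise Prequential Randomness Require Infinite Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Persiau and De Cooman asked whether a game-random sequence of rational interval forecasts and binary outcomes can be explained by precise forecasts chosen from the intervals.
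We show that such forecasts always exist, and that an algorithm can find them if it may revise each of them finitely often.
Our main result is that revision is unavoidable.
Fix an interval of positive length, and a Forecaster who announces precise forecasts in some fixed \([\epsilon,1-\epsilon]\), with \(\epsilon>0\), and never retracts them.
Then his record almost surely fails to be game-random on some path that is Martin-L\"of random for the interval.
This holds even if he is non-computable, randomises, and postpones each forecast until he has seen any finite number of later outcomes.
We also find two exact limits to this obstruction.
A recursive rational forecasting system that is bounded away from \(0\) and~\(1\) can be narrowed by recursive amounts~\(d_n\), without revision and without losing a random path, if and only if \(\sum_nd_n^2<\infty\).
And for a rational interval of positive length inside \((0,1)\), some randomised precise Forecaster who stays within it explains all paths that are random relative to a given oracle if and only if that oracle has PA degree.
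\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a weather service that announces, day after day, that the probability of rain lies between \(0.4\) and \(0.6\).
Suppose that the weather is random for these forecasts, so no effective gambler gets arbitrarily rich by betting against them.
It is tempting to regard the interval as a rough description, and to think that a better informed colleague could have announced single numbers that would have stood up to the same scrutiny.
This paper is about whether there can be such a colleague.

Earlier answers depend on what the colleague may do and on what the gambler may see.
De Cooman and De Bock \cite{CDB} showed that some paths are random for an interval but not for any \emph{computable} precise forecasting system.
Persiau, De Bock and De Cooman \cite{PDBC} then found that computability is essential there: a single non-computable precise forecasting system can have exactly the same random paths as the interval.
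In that result, however, the gambler has no access to the precise forecasts.
In the \emph{prequential} framework of Dawid and Vovk \cite{DV}, developed for algorithmic randomness by Vovk and Shen \cite{VS}, she sees each forecast before she bets.
Persiau and De Cooman \cite{PC} extended this framework to interval forecasts, and ended their paper by asking whether the resulting notion of \emph{game-randomness} has a precise interpretation.

There are reasons to expect that the colleague exists.
A deterministic forecaster with rational forecasts is easily defeated by the diagonal argument of Oakes \cite{Oakes}.
But one can escape from that argument by randomising \cite{FV,Sandroni}, by using real forecasts against semicontinuous tests, as Levin's neutral measures do \cite{Levin,DM}, or simply by waiting to see the outcome.

Here, we show that a precise interpretation exists for each game-random sequence (Theorem~\ref{the:limit}), but that none of these devices can deliver it.
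For any interval of positive length, a forecaster who eventually commits himself to each of his precise forecasts, and keeps them bounded away from \(0\) and~\(1\), is almost surely refuted on some path that is random for the interval (Theorem~\ref{the:main} and Corollary~\ref{cor:stationary}).
No effectiveness is assumed of him, and there is no bound on how long he may wait.
The reason is that a forecaster who passes all tests must know which computations halt, and that his forecasts give this knowledge away.
For recursive rational forecasting systems bounded away from \(0\) and~\(1\), we prove that the same obstruction applies to every recursive amount of narrowing that isn't square-summable, and to no other (Theorem~\ref{the:rate}).
For a rational interval inside \((0,1)\), we determine the oracles that remove it (Theorem~\ref{the:pa}).

The new ingredient is the proof of Theorem~\ref{the:main}.
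Our positive results adapt familiar arguments, which we credit where they are used.
The closest negative result we know of, besides Ref.~\cite{CDB}, is that no \emph{algorithm} identifies in the limit the computable measure behind a random sequence \cite{BFMS}.
We share with its proof the device of raising the probability of an effectively open set until it can hardly be raised further.
That the order of enumeration can be turned against a semicomputable gambler is known from Muchnik's paradox and its extensions \cite{CSVV,BL}.

The paper is organised as follows.
Section~\ref{sec:prelim} recalls both notions of randomness.
Section~\ref{sec:limit} constructs precise interpretations in the limit, Section~\ref{sec:hindsight} contains the main theorem, and Section~\ref{sec:limits} describes where it stops applying.
Three elementary lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Forecasts, Bets and Randomness}\label{sec:prelim}

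Let \(\X\coloneqq\{0,1\}\) and \(\N\coloneqq\{1,2,\dots\}\).
An \emph{interval forecast} is a non-empty closed interval \(I\subseteq[0,1]\), whose length we denote by \(\abs{I}\).
It is \emph{rational} if its endpoints are.
It is \emph{precise} if \(\abs{I}=0\), and we then identify it with its only element.
For a gamble \(f\colon\X\to\mathbb{R}\), let
\[
E_p(f)\coloneqq pf(1)+(1-p)f(0)\quad\text{and}\quad\uex_I(f)\coloneqq\max_{p\in I}E_p(f).
\]
The maximum is attained at an endpoint.
By announcing \(I\), Forecaster allows Sceptic to exchange her capital \(c\) for any gamble \(f\) with \(\uex_I(f)\leq c\), after which Reality announces the outcome.

A real map on an effectively enumerated domain is \emph{lower semicomputable} if it is the pointwise limit of a non-decreasing recursive sequence of rational maps.

\subsection{The Standard Approach}
Finite sequences of outcomes are \emph{situations}, and infinite ones are \emph{paths}.
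We write \(\square\) for the empty sequence, \(\abs{w}\) for the length of \(w\), and \(\omega_{1:n}\) for the first \(n\) outcomes of \(\omega\).
A sequence counts as one of its own initial segments.
A \emph{forecasting system} \(\varphi\) assigns to each situation \(w\) an interval forecast \(\varphi(w)=[\lphi(w),\uphi(w)]\).
We identify a constant system with its value.
A \emph{supermartingale} for \(\varphi\) is a real map \(T\) on situations with \(\uex_{\varphi(w)}(T(w\,\cdot))\leq T(w)\) for all~\(w\).
It is a \emph{test supermartingale} if also \(T\geq0\) and \(T(\square)=1\).

\begin{definition}[\cite{CDB}]
A path is \emph{Martin-L\"of random} for \(\varphi\) if every lower semicomputable test supermartingale for \(\varphi\) is bounded on it.
It is Martin-L\"of random \emph{relative to} an oracle \(B\) if this is also true when the approximating sequences are recursive in~\(B\).
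\end{definition}

Let \(P\) be a probability measure on the paths through a situation \(\sigma\), whose conditional probabilities for the outcome \(1\) lie, from \(\sigma\) onwards, in the intervals given by \(\varphi\).
For every non-negative supermartingale \(S\) for \(\varphi\) and every \(c>0\), Ville's inequality gives
\begin{equation}\label{eq:ville}
P\bigl(S(\omega_{1:n})>c\text{ for some }n\geq\abs{\sigma}\bigr)\leq S(\sigma)/c.
\end{equation}
Hence \(P\)-almost every path is Martin-L\"of random for \(\varphi\), relative to any given oracle.

\subsection{The Prequential Approach}
A \emph{prequential path} is an infinite sequence \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\) of rational interval forecasts and outcomes.
Its initial segments \(\upsilon_{1:n}=(I_1,x_1,\dots,I_n,x_n)\) are \emph{prequential situations}.
Either is \emph{degenerate} if \(I_k=\{1-x_k\}\) for some \(k\).
We write \((\varphi[\omega],\omega)\) for the prequential path with outcomes \(\omega\) and forecasts \(I_n=\varphi(\omega_{1:n-1})\).
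A \emph{test superfarthingale} is a non-negative real map \(F\) on prequential situations such that \(F(\square)=1\) and \(\uex_I(F(vI\,\cdot))\leq F(v)\) for all \(v\) and all rational~\(I\).

\begin{definition}[\cite{PC}]
A prequential path is \emph{game-random} if it is non-degenerate and every lower semicomputable test superfarthingale is bounded on it.
\end{definition}

We will use the following results.

\begin{proposition}[{\cite[Theorems~7 and~8, Proposition~10]{PC}}]\label{prop:known}
Let \(\varphi\) be a recursive rational forecasting system.
\begin{enumerate}
\item\label{known:equiv} If \(\varphi\) never takes the value \(\{0\}\) or \(\{1\}\), then \(\omega\) is Martin-L\"of random for \(\varphi\) if and only if \((\varphi[\omega],\omega)\) is game-random.
\item\label{known:universal} There is a lower semicomputable test superfarthingale \(U_0\) such that a non-degenerate prequential path is game-random if and only if \(U_0\) is bounded on it.
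\item\label{known:monotone} If \((I_1,\omega_1,I_2,\omega_2,\dots)\) is game-random and \(I_n\subseteq\varphi(\omega_{1:n-1})\) for all \(n\), then \((\varphi[\omega],\omega)\) is game-random.
\end{enumerate}
\end{proposition}

\section{Precise Interpretations in the Limit}\label{sec:limit}

A \emph{precise interpretation} of \((I_1,x_1,I_2,x_2,\dots)\) is a sequence of rationals \(p_n\in I_n\) such that \((p_1,x_1,p_2,x_2,\dots)\) is game-random.
The question in Ref.~\cite{PC} is whether having one is equivalent to being game-random.
It is sufficient when the intervals come from a recursive forecasting system, by Proposition~\ref{prop:known}\ref{known:monotone}.
It isn't sufficient in general: in Example~1 of Ref.~\cite{PC}, the intervals reveal the outcomes, although \(p_n=1/2\) is a precise interpretation.
We now show that it is always necessary.
The proof adapts the compactness argument used for randomness with respect to a class of measures \cite{BGHRS}; see Ref.~\cite{CPDB} for the connection between such classes and interval forecasts.

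\begin{theorem}\label{the:limit}
Every game-random prequential path \(\upsilon\) has a precise interpretation that consists of endpoints of its intervals.
Moreover, there is a single algorithm that turns \(\upsilon_{1:s}\) into guesses for \(p_1,\dots,p_s\), such that on every game-random \(\upsilon\), each guess is eventually constant as \(s\to\infty\), and the limits form such an interpretation.
\end{theorem}

\begin{proof}
A \emph{selection} of \(v=(I_1,x_1,\dots,I_n,x_n)\) is a non-degenerate prequential situation \((p_1,x_1,\dots,p_n,x_n)\) in which each \(p_k\) is an endpoint of \(I_k\).
Selections exist exactly when \(v\) is non-degenerate.
Take \(U\) from Lemma~\ref{lem:savings}.
Let \(W(v)\) be the minimum of \(U\) over the selections of \(v\), and \(0\) if there are none.
Then \(W\) is lower semicomputable and \(W(\square)=1\).

Suppose that the minimum for \(v\) is attained at \(v^*\), and that \(p\) is an endpoint of \(I\).
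If \(x\) has positive probability under \(p\), then \(v^*px\) is a selection of \(vIx\).
Hence
\[
E_p(W(vI\,\cdot))\leq E_p(U(v^*p\,\cdot))\leq U(v^*)=W(v).
\]
As \(W\) vanishes on all extensions of a degenerate situation, it is a test superfarthingale.

Now let \(\upsilon\) be game-random, so \(W<2^j\) along \(\upsilon\) for some \(j\in\N\).
For \(c\in\N\), let \(\mathcal{T}_c\) be the binary tree of those selections of initial segments of \(\upsilon\) along which \(U_0\) never exceeds \(c\).
By Lemma~\ref{lem:savings}, \(\mathcal{T}_{4^j}\) is infinite.
Let \(c^*\) be the least \(c\) for which \(\mathcal{T}_c\) is infinite.
By K\"onig's lemma, \(\mathcal{T}_{c^*}\) has infinite branches, and by Proposition~\ref{prop:known}\ref{known:universal} they are game-random.

At stage \(s\), the algorithm finds the least \(c\) for which some selection of \(\upsilon_{1:s}\) keeps the \(s\)-th approximation of \(U_0\) at most \(c\) on all its initial segments.
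It outputs the leftmost such selection.
For each \(c\), a node that lies on no infinite branch of \(\mathcal{T}_c\) has, from some stage onwards, no extension that passes this check, while nodes on infinite branches always do.
So the outputs converge to the leftmost infinite branch of \(\mathcal{T}_{c^*}\).
\end{proof}

\section{Forecasting with Finite Hindsight}\label{sec:hindsight}

The algorithm above never knows that a guess is final.
We now let Forecaster take as long as he likes, but hold him to what he says.
Before each outcome, he may announce forecasts for the coming round and for any earlier rounds that are still open.

\begin{definition}
A \emph{strategy} consists of a probability space \((\Xi,\Pseed)\) of \emph{seeds} and, for each \(n\in\N\) and each situation \(w\), a measurable map \(\xi\mapsto\psi_n(\xi,w)\) whose values are rational interval forecasts or the symbol \(\bot\).
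We require that \(\psi_n(\xi,w)=\bot\) if \(\abs{w}<n-1\), and that \(\psi_n(\xi,wx)=\psi_n(\xi,w)\) if \(\psi_n(\xi,w)\neq\bot\).
Given \(\xi\) and a path \(\omega\), the forecast \(J_n\) is \emph{announced} as soon as \(\psi_n(\xi,\omega_{1:k})=J_n\neq\bot\).
If all \(J_n\) are announced, then \((J_1,\omega_1,J_2,\omega_2,\dots)\) is the \emph{record}, and the strategy \emph{succeeds} if this record is game-random.

The strategy has \emph{finite hindsight} on \(\omega\) if, for almost all seeds, all \(J_n\) are announced on \(\omega\).
It works \emph{on the fly} if \(\psi_n(\xi,w)\neq\bot\) whenever \(\abs{w}=n-1\).
\end{definition}

Strategies needn't be effective in any sense.
Sceptic, on the other hand, has no hindsight: she goes through the record in its usual order.

\subsection{The Main Result}
Throughout, we fix a rational \(\epsilon\in(0,1/2)\), a recursive rational forecasting system \(\varphi\) and a recursive sequence of rationals \((d_n)\) such that
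\begin{equation}\label{eq:standing}
\varphi(w)\subseteq[\epsilon,1-\epsilon]\quad\text{and}\quad0\leq d_n\leq\abs{\varphi(w)}\quad\text{for all }n\in\N\text{ and }w\in\X^{n-1}.
\end{equation}
We measure how much sharper \(J=[\alpha,\beta]\) is than \(I=[a,b]\) by
\[
\Delta(I,J)\coloneqq b(1-a)\alpha(1-\beta)-a(1-b)\beta(1-\alpha).
\]
For intervals inside \((0,1)\), this is positive exactly when \(J\) is shorter than \(I\) on the log-odds scale.
Expanding, we find that \(\Delta(I,J)=(b-\beta)\alpha(1-a)+(\alpha-a)\beta(1-b)\), and that
\begin{equation}\label{eq:delta}
\Delta(I,p)=p(1-p)\abs{I},\qquad
\Delta(I,J)\geq\epsilon^2(\abs{I}-\abs{J})\ \text{ if }J\subseteq I\subseteq[\epsilon,1-\epsilon].
\end{equation}
We call a strategy \emph{\((d_n)\)-sharp} if every forecast it announces, on any path \(\omega\), satisfies
\[
\Delta(\varphi(\omega_{1:n-1}),J_n)\geq d_n\quad\text{and}\quad\max J_n\leq1-\epsilon.
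\]

\begin{theorem}\label{the:main}
Assume \eqref{eq:standing} and \(\sum_nd_n^2=\infty\).
There is a lower semicomputable test superfarthingale \(F\) with the following property.
For every \((d_n)\)-sharp strategy that has finite hindsight on all Martin-L\"of random paths for \(\varphi\), there is a Martin-L\"of random path for \(\varphi\) on which \(F\) is almost surely unbounded along the record.
\end{theorem}

\begin{corollary}\label{cor:stationary}
Let \(I\) be any interval forecast of positive length, and let \(\delta>0\).
Consider a strategy that only announces precise forecasts in \([\delta,1-\delta]\), and that has finite hindsight on all Martin-L\"of random paths for \(I\).
Then it succeeds with probability zero on one of these paths.
\end{corollary}

\begin{proof}
Choose a rational interval \(I'\subseteq I\) of positive length and a positive rational \(\epsilon\leq\delta\) such that \(I'\subseteq[\epsilon,1-\epsilon]\).
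Supermartingales for \(I\) are supermartingales for \(I'\), so paths that are random for \(I'\) are random for \(I\).
By \eqref{eq:delta}, we can apply Theorem~\ref{the:main} with \(\varphi=I'\) and \(d_n=\epsilon^2\abs{I'}\).
\end{proof}

Some restriction on the forecasts is needed, since waiting for \(\omega_n\) and then announcing \(J_n=\{\omega_n\}\) always succeeds.
The path must also depend on the strategy, since the interpretation of any one path can be built into a strategy.

Before proving Theorem~\ref{the:main}, we explain the idea.
Reality may draw each outcome using either endpoint of \(\varphi\).
This lets her send messages, and it lets her set \emph{quizzes}: blocks of rounds in which she chooses the endpoints according to a \emph{key}.
A sharp Forecaster who doesn't know the key fails the quiz, meaning that a bet based on the key would have made a fortune.
Sceptic can compute the first \(t-1\) keys, where \(t\) is the first stage at which a certain search doesn't halt.
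So Forecaster has to pass the first \(t-1\) quizzes.
Reality draws the \(t\)-th key at random, waits until he has committed himself, and only then discloses it.
Sceptic now sees which quiz he failed first, and so learns the number \(t\), which she couldn't compute.
She bets on the \(t\)-th of many \emph{lotteries}, and Reality lets her win.
The search is designed so that a gambler who only sees \(\varphi\) has staked too little on that lottery.

We assume that \(\sum_nd_n^2=\infty\) for the rest of this section.

\subsection{Reality's Plans}
Fix a parameter \(\pi=(\sigma,\gamma,M)\), which consists of a situation \(\sigma\), a rational \(\gamma\in(0,1)\) and a natural number \(M\geq2\).
Let \(\ell\) be the least natural number with \((1+\epsilon)^\ell\geq M\), and let
\begin{equation}\label{eq:constants}
\theta\coloneqq\frac{\gamma\epsilon^\ell}{2},\qquad
K\coloneqq\lceil1/\theta\rceil,\qquad
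\eta\coloneqq\frac{\gamma}{2M(K+3)},\qquad
L\coloneqq\frac{64KM}{\eta}.
\end{equation}
A \emph{block of weight} \(D\) is the shortest run of consecutive rounds, starting with the first unused one, over which the sum of the \(d_n^2\) is at least \(D\).
Let \(\mu_n\) denote the midpoint of \(\varphi(\omega_{1:n-1})\).

A \emph{message} uses consecutive blocks \(\Theta_1,\Theta_2,\dots\), where \(\Theta_j\) has weight \(2^j/\eta\).
To send \(k\in\N\), Reality draws the outcome \(1\) with probability \(\lphi\) in \(\Theta_1,\dots,\Theta_{k-1}\), and with probability \(\uphi\) in \(\Theta_k\), where the message ends.
A block \(\Theta\) is \emph{high} if \(\sum_{n\in\Theta}d_n(\omega_n-\mu_n)>0\).
A message is \emph{read} as the index of its first high block.
By Lemma~\ref{lem:message}, it is misread with probability at most~\(\eta\).

A \emph{plan} of length \(t\in\{0,\dots,K\}\) is a tuple \(y=(e,k_1,\dots,k_t)\) of natural numbers.
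It assigns the rounds after \(\sigma\), in this order, to:
\begin{enumerate}
\item the message \(e\);
\item \(K\) blocks \(\Lambda_1,\dots,\Lambda_K\) of weight \(L\), the \emph{quizzes};
\item for \(s=1,\dots,t\), the message \(k_s\) followed by \(\ell\) rounds, the \(s\)-th \emph{lottery}.
\end{enumerate}
Let \(n(y)\) be the last of these rounds.
A \emph{key} for the \(s\)-th quiz is an element of \(\{0,1\}^{\Lambda_s}\).
We number these \(N_s\) keys lexicographically from \(0\), and let \(z_s(k)\) be the one with number \(k\bmod N_s\).
The quizzes and the maps \(z_s\) depend only on \(\pi\) and \(e\).

The plan determines a probability measure \(P_y\) on the paths through \(\sigma\).
During messages, the conditional probability of the outcome \(1\) is as described above.
In round \(n\in\Lambda_s\) with \(s\leq t\), it is \(\lphi\) or \(\uphi\), according as the bit of \(z_s(k_s)\) for round \(n\) is \(0\) or~\(1\).
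In round \(n\in\Lambda_s\) with \(s>t\), it is \(\mu_n\).
In the lotteries and after round \(n(y)\), it is \(\lphi\).
The probabilities that \(P_y\) gives to situations are rational, and recursive in \(\pi\) and \(y\).
Inequality~\eqref{eq:ville} applies to every~\(P_y\).

\subsection{Sceptic's Bets}
In round \(n\), let \([a,b]=\varphi(\omega_{1:n-1})\), and let \([\alpha,\beta]\) be Forecaster's forecast.
Consider the gambles
\begin{equation}\label{eq:multipliers}
\begin{aligned}
m_{n,1}(x)&\coloneqq1+\tfrac{d_n}{8}\bigl[a(1-\alpha)+(1-a)\alpha\bigr](x-\beta),\\
m_{n,0}(x)&\coloneqq1+\tfrac{d_n}{8}\bigl[b(1-\beta)+(1-b)\beta\bigr](\alpha-x),\\
r_n(x)&\coloneqq1+x-\beta.
\end{aligned}
\end{equation}
The expressions in square brackets lie in \([0,1]\).
So all three gambles take values in \([0,2]\) and have upper expectation at most \(1\) under \([\alpha,\beta]\), and Sceptic may multiply her capital by any of them.
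For a key \(z\), let \(G_s^z\) be the product of the \(m_{n,z_n}(\omega_n)\) over the rounds of the \(s\)-th quiz that have been played.
Let \(R_s\) be the product of the \(r_n(\omega_n)\) over the rounds of the \(s\)-th lottery that have been played.

A \emph{key list} is a partial recursive map \(\zeta\) that assigns to some of the triples \((\pi,e,s)\), with \(s\leq K\), a key for the corresponding \(s\)-th quiz.
Given a key list, we define a map \(F_\pi\) on prequential situations.
Starting in round \(\abs{\sigma}+1\), Sceptic reads a message \(e\), and \(F_\pi\coloneqq1\) until she has done so.
This tells her where the quizzes are.
After the quizzes, she reads up to \(K\) messages \(k_1,k_2,\dots\), and treats the \(\ell\) rounds after each as the corresponding lottery.
Once she has read \(k_s\), she computes
\[
g_s\coloneqq\min\Bigl\{1,\max\Bigl\{0,\frac{G_s^{z_s(k_s)}}{KM}-1\Bigr\}\Bigr\}
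\quad\text{and}\quad
\lambda_s\coloneqq g_s\prod_{s'<s}(1-g_{s'}).
\]
From the moment she has read \(e\), we let
\begin{equation}\label{eq:Fpi}
F_\pi\coloneqq\frac12\Bigl[1+\sum_{s\colon k_s\text{ has been read}}\lambda_s(R_s-1)\Bigr]
+\frac1{2K}\sum_{s\colon\zeta(\pi,e,s)\text{ is defined}}G_s^{\zeta(\pi,e,s)}.
\end{equation}

The \(\lambda_s\) are non-negative and sum to at most \(1\), so the bracket is at least \(\sum_s\lambda_sR_s\geq0\).
Each \(\lambda_s\) is fixed before the \(s\)-th lottery starts, and its term is zero until then.
When \(e\) has just been read, the right-hand side of \eqref{eq:Fpi} is at most \(1\).
Hence \(F_\pi\) is a test superfarthingale, and \(F_\pi(v)\leq2^{n}\) if \(v\) has \(n\) rounds.
It is lower semicomputable uniformly in \(\pi\), because the first term is recursive and the second is a recursively enumerated sum of non-negative recursive terms.
With \((\sigma_i,\gamma_i)_{i\in\N}\) a recursive list of all pairs \((\sigma,\gamma)\), it follows that
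\begin{equation}\label{eq:F}
F\coloneqq\sum_{i,h\in\N}2^{-i-h}F_{(\sigma_i,\gamma_i,4^h)}
\end{equation}
is a lower semicomputable test superfarthingale.

\subsection{Trapping Forecaster}
Let \(V\) be a set of situations that is closed under extension; these will be the situations that Reality has to avoid in order to stay random.
For a plan \(y\), let
\[
C(y)\coloneqq P_y(\omega_{1:n(y)}\in V).
\]
We call \(y\) \emph{known} if \(\zeta(\pi,e,s)=z_s(k_s)\) for each of its entries \(k_s\).
We call a plan \(y\) of length \(t-1<K\) \emph{stalled} if
\[
C(y)\geq(t-1)\theta\quad\text{and}\quad C(y,k)\leq t\theta\text{ for all }k\in\N.
\]

\begin{lemma}\label{lem:trap}
Suppose that for every plan, the probability of ever entering \(V\) is at most \(1-\gamma\), and that the plan \(y\) is known and stalled.
Consider a \((d_n)\)-sharp strategy with finite hindsight on \(P_y\)-almost all paths.
Then there are a proper extension \(\tau\notin V\) of \(\sigma\) and a set of seeds \(\Xi_\tau\) with \(\Pseed(\Xi_\tau)\geq1-1/M\), such that \(F_\pi\geq M/2\) after round \(\abs{\tau}\) on every record that arises from a seed in \(\Xi_\tau\) and a path through \(\tau\).
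\end{lemma}

\begin{proof}
Let \(y=(e,k_1,\dots,k_{t-1})\).
By Fubini's theorem, with probability one under \(P_y\times\Pseed\), the finitely many forecasts for the rounds in \(\Lambda_t\) are all announced at some time.
So we can choose \(j\in\N\) such that, with probability at least \(1-\eta\), they have been announced by time \(n^*\), where \(n^*\) is the end of block number \(jN_t\) of a message that starts after round \(n(y)\).

Now draw \(k\) uniformly from \(\{jN_t+1,\dots,jN_t+N_t\}\), draw \(\omega\) from \(P_{y,k}\), and draw \(\xi\) independently from \(\Pseed\).
We write \(\Pr\) for probabilities in this experiment.
The key \(z\coloneqq z_t(k)\) is uniformly distributed.
Up to round \(n^*\), the conditional probabilities of \(P_{y,k}\) and \(P_y\) differ only in \(\Lambda_t\), where \(P_y\) uses midpoints.
Let \(q_{n,0}\) and \(q_{n,1}\) be the mass functions on \(\X\) given by the lower and upper endpoint in round \(n\).
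The joint law of \(z\) and \(w\coloneqq\omega_{1:n^*}\) is then
\begin{equation}\label{eq:joint}
\Pr(z,w)=P_y(w)\prod_{n\in\Lambda_t}\frac{q_{n,z_n}(w_n)}{q_{n,0}(w_n)+q_{n,1}(w_n)}.
\end{equation}
So \(w\) has the same law as under \(P_y\).
Given \((w,\xi)\), the bits \(z_n\) are independent, with the probabilities displayed in \eqref{eq:joint}.

Consider the following three \emph{mishaps}.
\begin{enumerate}
\item One of the \(t+1\) messages is misread. This has probability at most \((K+1)\eta\).
\item Some forecast for \(\Lambda_t\) hasn't been announced by time \(n^*\). This has probability at most~\(\eta\).
\item They have all been announced by then, and the final value of \(G_t^z\) is below \(2KM\).
\end{enumerate}
If the forecasts for \(\Lambda_t\) have been announced by time \(n^*\), they are determined by \((w,\xi)\).
By sharpness, \eqref{eq:joint} and Lemma~\ref{lem:quiz}, the conditional expectation of \(1/G_t^z\) given \((w,\xi)\) is then at most
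\[
\prod_{n\in\Lambda_t}\bigl(1-d_n^2/32\bigr)\leq\exp(-L/32)\leq32/L.
\]
By Markov's inequality, the third mishap has probability at most \(64KM/L=\eta\).
Altogether, the probability of a mishap is at most \((K+3)\eta=\gamma/(2M)\).

Next, let \(u\) be the situation in which the \(t\)-th lottery starts, and let \(u1^\ell\) be its extension by \(\ell\) ones.
By assumption, \(\Pr(u\notin V)\geq\gamma\).
Since \(y\) is stalled and \(n^*\geq n(y)\),
\[
\Pr\bigl(u\notin V,\ \omega_{1:n(y,k)}\in V\bigr)
\leq\Pr\bigl(\omega_{1:n(y,k)}\in V\bigr)-\Pr\bigl(\omega_{1:n(y)}\in V\bigr)
\leq t\theta-(t-1)\theta=\theta.
\]
Given \((k,u)\), the lottery produces only ones with probability at least \(\epsilon^\ell\).
Therefore \(\Pr(u\notin V,\ u1^\ell\in V)\leq\theta/\epsilon^\ell=\gamma/2\), and so \(\Pr(u1^\ell\notin V)\geq\gamma/2\).

It follows that there is a pair \((k,u)\) of positive probability, with \(\tau\coloneqq u1^\ell\notin V\), given which the probability of a mishap is at most \(1/M\).
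This pair determines whether the messages are read correctly, so they are.
The other two mishaps depend only on \((k,u)\) and on \(\xi\), which is independent of \((k,u)\).
Let \(\Xi_\tau\) be the set of seeds for which they don't occur, so \(\Pseed(\Xi_\tau)\geq1-1/M\).

Finally, consider a record that arises from a seed in \(\Xi_\tau\) and a path through \(\tau\), and evaluate \eqref{eq:Fpi} after round \(\abs{\tau}\).
If \(G_s^{z_s(k_s)}>KM\) for some \(s<t\), then this term occurs in the second sum, because \(y\) is known, and so \(F_\pi\geq M/2\).
Otherwise, \(g_s=0\) for all \(s<t\), and \(g_t=1\) because \(G_t^z\geq2KM\).
Hence \(\lambda_t=1\).
The \(t\)-th lottery consists of ones, and all forecasts have maximum at most \(1-\epsilon\).
So \(R_t\geq(1+\epsilon)^\ell\geq M\), and again \(F_\pi\geq M/2\).
\end{proof}

We now repeat this trap along a single path.
We allow for an oracle, which we will need in Section~\ref{sec:limits}.

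\begin{lemma}\label{lem:path}
Let \(B\) be an oracle.
Suppose that the key list \(\zeta\) is such that, for every \(\pi\) and every set \(V\) that is recursively enumerable in \(B\) and closed under extension, some plan is known and stalled.
Then \(F\) has the property in Theorem~\ref{the:main}, with Martin-L\"of randomness taken relative to \(B\) throughout.
\end{lemma}

\begin{proof}
Let \(T_1,T_2,\dots\) list, not necessarily effectively, the test supermartingales for \(\varphi\) that are lower semicomputable in \(B\).
We construct ever longer situations \(\tau_j\) and positive rationals \(c_j\) such that \(S_j\coloneqq c_1T_1+\dots+c_jT_j\) is below \(1\) on all initial segments of \(\tau_j\).
We start with \(\tau_0\coloneqq\square\) and \(S_0\coloneqq0\).

Given \(\sigma\coloneqq\tau_{j-1}\), choose \(c_j\) so small that \(S_j<1\) on the initial segments of \(\sigma\).
Then choose rationals \(c,\gamma\in(0,1)\) such that even \(S_j<c(1-\gamma)\) there.
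Let \(V\) be the set of situations that have an initial segment where \(S_j>c\).
It is recursively enumerable in \(B\), and by \eqref{eq:ville}, every plan that starts in \(\sigma\) enters it with probability at most \(1-\gamma\).
Let \(i\) be the index of \((\sigma,\gamma)\) in \eqref{eq:F}, choose \(h\) with \(2^{h-i-1}\geq j\), and let \(\pi\coloneqq(\sigma,\gamma,4^h)\).

By assumption, some plan \(y\) is known and stalled.
As \(P_y\)-almost all paths are Martin-L\"of random relative to \(B\), Lemma~\ref{lem:trap} applies.
Let \(\tau_j\) be the situation it provides.
Since \(\tau_j\notin V\), we have \(S_j\leq c<1\) on its initial segments.

Let \(\omega\) be the path through all \(\tau_j\).
Then \(c_jT_j\leq1\) along \(\omega\) for each \(j\), so \(\omega\) is Martin-L\"of random relative to \(B\).
Its record therefore exists almost surely.
For each \(j\), with probability at least \(1-4^{-h}\geq1-1/j\), the map \(F\) reaches \(2^{-i-h}4^h/2\geq j\) along this record.
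So \(F\) is almost surely unbounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
We need a key list as in Lemma~\ref{lem:path} for \(B=\emptyset\).
Given \(\pi\) and \(e\), let \(V\) be the closure under extension of the \(e\)-th recursively enumerable set of situations.
The corresponding map \(C\) is lower semicomputable, uniformly in \(\pi\) and \(e\).
For \(s=1,\dots,K\) in turn, search for some \(k_s\) with \(C(e,k_1,\dots,k_s)>s\theta\).
If and when one is found, let \(\zeta(\pi,e,s)\coloneqq z_s(k_s)\) and go on to the next \(s\).
This defines a partial recursive map.

Since \(K\theta\geq1\), not all searches halt.
If the \(t\)-th is the first that doesn't, then \((e,k_1,\dots,k_{t-1})\) is known and stalled for \(V\).
As every relevant \(V\) has an index \(e\), we are done.
\end{proof}

The proof never uses that Forecaster's announcements are rational.
Equations \eqref{eq:multipliers}--\eqref{eq:F} define a test superfarthingale for all real interval forecasts, and it is a recursively enumerated sum of non-negative computable functions of their endpoints.
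So Theorem~\ref{the:main} also holds for real forecasts, with a test that is lower semicomputable in the continuous sense of Vovk and Shen \cite{VS}.

\section{Where the Obstruction Ends}\label{sec:limits}

\subsection{The Amount of Narrowing}
We say that a strategy \emph{narrows \(\varphi\) by \((d_n)\)} if its announcements always satisfy \(J_n\subseteq\varphi(\omega_{1:n-1})\) and \(\abs{J_n}\leq\abs{\varphi(\omega_{1:n-1})}-d_n\).
Either the obvious way of doing this works, or nothing does.
The positive half of the next result uses a square-root argument of the kind that goes back to Kakutani \cite{Kakutani} and, for individual sequences, to Vovk \cite{Vovk87}.

\begin{theorem}\label{the:rate}
Under assumption \eqref{eq:standing}, the following are equivalent:
\begin{enumerate}
\item\label{rate:sum} \(\sum_nd_n^2<\infty\);
\item\label{rate:rec} some deterministic recursive strategy narrows \(\varphi\) by \((d_n)\), works on the fly, and succeeds on every Martin-L\"of random path for \(\varphi\);
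\item\label{rate:any} some strategy narrows \(\varphi\) by \((d_n)\) and, on every Martin-L\"of random path for \(\varphi\), has finite hindsight and succeeds with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, \ref{rate:rec} implies \ref{rate:any}.
By \eqref{eq:delta}, a strategy as in \ref{rate:any} is \((\epsilon^2d_n)\)-sharp, so \ref{rate:any} implies \ref{rate:sum} by Theorem~\ref{the:main}.

Assume \ref{rate:sum}, and let \(\varphi'(w)\coloneqq[\lphi(w),\uphi(w)-d_n]\) for \(w\in\X^{n-1}\).
Let \(T\) be a lower semicomputable test supermartingale for \(\varphi'\).
Every \(p\in\varphi(w)\) is within \(d_n\) of some \(p'\in\varphi'(w)\).
By the Cauchy--Schwarz inequality,
\[
E_p\bigl(\sqrt{T(w\,\cdot)}\bigr)
\leq\sqrt{E_{p'}(T(w\,\cdot))}\,\sqrt{1+\frac{(p-p')^2}{p'(1-p')}}
\leq\sqrt{T(w)}\,\bigl(1+d_n^2/\epsilon^2\bigr).
\]
So \(w\mapsto\sqrt{T(w)}\big/\prod_{n\leq\abs{w}}(1+d_n^2/\epsilon^2)\) is a lower semicomputable test supermartingale for \(\varphi\).
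The infinite product converges, so \(T\) is bounded on every Martin-L\"of random path for \(\varphi\).
Such paths are therefore random for \(\varphi'\), and by Proposition~\ref{prop:known}\ref{known:equiv}, announcing \(\varphi'\) succeeds on them.
\end{proof}

In particular, a recursive sequence of rational intervals \(I_n\subseteq[\epsilon,1-\epsilon]\) can be replaced in this sense by precise forecasts \(p_n\in I_n\) if and only if \(\sum_n\abs{I_n}^2<\infty\).

\subsection{The Strength of the Oracle}
We can also make Forecaster's task easier by asking him to explain only those paths that are random relative to an oracle \(B\).
Success still means ordinary game-randomness.

Recall that \(B\) has \emph{PA degree} if it computes a complete consistent extension of Peano arithmetic.
Such an oracle computes a point in every non-empty effectively closed subset of \([0,1]^\N\); this is the usual basis theorem \cite{DH} applied to binary expansions.
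Let \((\phi_i)_{i\in\N}\) be the standard list of partial recursive functions.
Jockusch \cite{Jockusch} proved that if \(B\) computes a bounded total function \(g\) such that \(g(i)\neq\phi_i(i)\) whenever \(\phi_i(i)\) is defined, then \(B\) has PA degree.

The positive half of the next result combines the minimax argument for randomised forecasting \cite{FV,Sandroni} with the basis theorem, in the spirit of Day and Miller's result that PA degrees compute neutral measures \cite{DM}.

\begin{theorem}\label{the:pa}
Let \(I=[a,b]\) be rational with \(0<a<b<1\), let \(B\) be an oracle, and let \(\mathcal{R}\) be the set of paths that are Martin-L\"of random for \(I\) relative to \(B\).
The following are equivalent:
\begin{enumerate}
\item\label{pa:pa} \(B\) has PA degree;
\item\label{pa:fly} some strategy with precise forecasts in \(I\) works on the fly, and succeeds almost surely on every path in \(\mathcal{R}\);
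\item\label{pa:any} some strategy with precise forecasts in \(I\) has finite hindsight and succeeds with positive probability on every path in \(\mathcal{R}\).
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(\epsilon\coloneqq\min\{a,1-b\}\).
Clearly, \ref{pa:fly} implies \ref{pa:any}.

Assume \ref{pa:pa}.
Fix a recursive sequence of finite sets \(Q_n\) of rationals in \(I\) such that every \(p\in I\) is within \(\epsilon2^{-n}\) of some \(p'\in Q_n\).
For such \(p\) and \(p'\), we have \(E_p(f)\leq(1+2^{-n})E_{p'}(f)\) for all \(f\geq0\).
Take \(U\) from Lemma~\ref{lem:savings}, and a prequential situation \(v\) with \(n-1\) rounds.
For each \(p\in I\), some \(p'\in Q_n\) then satisfies \(E_p(U(vp'\,\cdot))\leq(1+2^{-n})U(v)\).
By von Neumann's minimax theorem, there is a distribution \(\rho_v\) on \(Q_n\) with
\[
\uex_I\Bigl(\sum_{p'\in Q_n}\rho_v(p')U(vp'\,\cdot)\Bigr)\leq(1+2^{-n})U(v).
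\]
Any family \(\rho=(\rho_v)\) of distributions on the sets \(Q_n\) defines a strategy that works on the fly: in \(v\), draw the next forecast from \(\rho_v\).
Let \(U_\rho(w)\) be the expected value of \(U\) on its record after the outcomes \(w\).
For the family just chosen, \(T(w)\coloneqq U_\rho(w)/\prod_{n\leq\abs{w}}(1+2^{-n})\) is a test supermartingale for \(I\), and \(U_\rho\leq3T\).

Consider all pairs \((\rho,T)\) such that \(T\) is a test supermartingale for \(I\) and \(U_\rho\leq3T\).
They lie in a recursive product of compact intervals, since \(T(w)\leq\epsilon^{-\abs{w}}\).
They form a non-empty set, which is effectively closed because \(U\) is lower semicomputable.
So \(B\) computes such a pair.
Its \(T\) is bounded on every path in \(\mathcal{R}\).
By Fatou's lemma, the lower limit of \(U\) along the record is then almost surely finite, and \ref{pa:fly} follows from Lemma~\ref{lem:savings}.

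Now assume that \(B\) doesn't have PA degree.
We refute \ref{pa:any} by applying Lemma~\ref{lem:path} with \(\varphi=I\) and \(d_n=\epsilon^2\abs{I}\); by \eqref{eq:delta}, the strategies in \ref{pa:any} are \((d_n)\)-sharp.
Since \(d_n\) is constant, all quizzes have the same number \(N\) of keys, which depends on \(\pi\) but not on \(e\).
We identify keys with their numbers.
Use a recursive bijection to regard \(e\) as a tuple \((e_1,\dots,e_K)\in\N^K\), and let \(\zeta(\pi,e,s)\coloneqq\phi_{e_s}(e_s)\) if this value is defined and less than \(N\).

Fix \(\pi\) and \(V\) as in Lemma~\ref{lem:path}, and assume towards contradiction that no plan is both known and stalled.
Call a plan \(y\) of length \(t\) \emph{good} if it is known, and either \(t=0\) or \(C(y)>t\theta\).
The good plans are recursively enumerable in \(B\).
We claim that for all \(t\leq K\) and all \(e_{t+1},\dots,e_K\), there is a good plan of length \(t\) whose tuple \(e\) ends in \(e_{t+1},\dots,e_K\).

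This is trivial for \(t=0\).
Suppose it holds for \(t-1\), and fix \(e_{t+1},\dots,e_K\).
Given \(i\in\N\), we can use \(B\) to find a good plan \(y_i\) of length \(t-1\) whose tuple ends in \(i,e_{t+1},\dots,e_K\).
This plan is known, and therefore not stalled, so we can also find some \(k^i\) with \(C(y_i,k^i)>t\theta\).
The function \(g(i)\coloneqq k^i\bmod N\) is total, bounded and recursive in \(B\).
By Jockusch's theorem, \(g(i)=\phi_i(i)\) for some \(i\).
For this \(i\), the plan \((y_i,k^i)\) is good, which proves the claim.

For \(t=K\), we obtain a plan with \(C(y)>K\theta\geq1\), a contradiction.
\end{proof}

The strategy constructed for \ref{pa:fly} succeeds almost surely wherever one test supermartingale for \(I\) is bounded.
By \eqref{eq:ville}, the remaining paths form a null set for every measure with conditional probabilities in \(I\).
So Theorem~\ref{the:main} can't be proved by drawing a path from a well-chosen measure of this kind: it is a fact about individual random paths.

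\section{Conclusions and Future Work}

Game-random interval forecasts always have a precise interpretation.
But for a fixed interval of positive length inside \((0,1)\), no rule that is based on finite amounts of data, and that never changes its mind, finds one for all random paths.
Non-computability, which is enough to remove imprecision when Sceptic can't see the forecasts, doesn't help when she can, and neither does randomisation.

We have left several questions open.
Theorem~\ref{the:limit} allows finitely many revisions of each forecast and Theorem~\ref{the:main} allows none, and we don't know how fast the number of revisions has to grow.
Assumption~\eqref{eq:standing} bounds the widths from below uniformly over paths, so it doesn't cover forecasting systems that are imprecise along only a few paths.
Finally, our trap relies on Sceptic's keys being merely enumerable, and it would be interesting to know what remains of it for computable and Schnorr randomness.

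\appendix
\section{Technical Lemmas and Proofs}\label{sec:appendix}

\begin{lemma}\label{lem:savings}
There is a lower semicomputable test superfarthingale \(U\) such that, for all \(j\in\N\), \(U(v)\geq2^j\) whenever \(U_0>4^j\) on some initial segment of \(v\).
Consequently, a non-degenerate prequential path \(\upsilon\) is game-random if \(\liminf_nU(\upsilon_{1:n})<\infty\).
\end{lemma}

\begin{proof}
Let \(U_j(v)\coloneqq4^j\) if \(U_0>4^j\) on some initial segment of \(v\), and \(U_j(v)\coloneqq U_0(v)\) otherwise.
This map is lower semicomputable uniformly in \(j\).
It is a test superfarthingale: it is constant after the threshold has been exceeded, and before that it equals \(U_0\), while its next values are at most those of \(U_0\).
Let \(U\coloneqq\sum_{j\in\N}2^{-j}U_j\).
This is finite, because every \(U_j(v)\) is at most the maximum of \(U_0\) on the initial segments of \(v\), and it has the stated property.
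If a non-degenerate \(\upsilon\) isn't game-random, then \(U_0\) is unbounded on it, so \(U(\upsilon_{1:n})\to\infty\).
\end{proof}

\begin{lemma}\label{lem:message}
Whatever the earlier outcomes, a message is misread with probability at most \(\eta\).
\end{lemma}

\begin{proof}
Consider a block \(\Theta_j\) of the message, and let \(D\coloneqq\sum_{n\in\Theta_j}d_n^2\geq2^j/\eta\).
Let \(p_n\) be the endpoint that Reality uses in round \(n\).
The sum \(\sum_{n\in\Theta_j}d_n(\omega_n-p_n)\) consists of martingale differences, so it has mean zero and variance at most \(D/4\).
By \eqref{eq:standing}, \(\sum_{n\in\Theta_j}d_n(p_n-\mu_n)\) is at least \(D/2\) for upper endpoints, and at most \(-D/2\) for lower ones.
By Chebyshev's inequality, the probability that the block is high when it shouldn't be, or isn't when it should be, is at most \(1/D\leq2^{-j}\eta\).
Now sum over \(j\).
\end{proof}

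\begin{lemma}\label{lem:quiz}
In the notation of \eqref{eq:multipliers}, let \(q_0\) and \(q_1\) be the mass functions on \(\X\) with \(q_0(1)=a\) and \(q_1(1)=b\).
If \(\Delta([a,b],[\alpha,\beta])\geq d_n\), then for both \(x\in\X\),
\[
\sum_{z\in\{0,1\}}\frac{q_z(x)}{q_0(x)+q_1(x)}\,\frac{1}{m_{n,z}(x)}\leq1-\frac{d_n^2}{32}.
\]
\end{lemma}

\begin{proof}
Let \(A_1\coloneqq a(1-\alpha)+(1-a)\alpha\) and \(A_0\coloneqq b(1-\beta)+(1-b)\beta\), and write \(\Delta\) for \(\Delta([a,b],[\alpha,\beta])\).
Expanding gives
\[
bA_1(1-\beta)-aA_0(1-\alpha)=\Delta=(1-a)A_0\alpha-(1-b)A_1\beta.
\]
With \(f_z\coloneqq m_{n,z}(x)-1\), these two identities say that \(q_0(x)f_0+q_1(x)f_1=d_n\Delta/8\), for \(x=1\) and \(x=0\) respectively.
Moreover, \(q_0(x)+q_1(x)\leq2\) and \(\abs{f_z}\leq d_n/8\).
Since \(1/(1+f)\leq1-f+2f^2\) for \(f\geq-1/2\), the sum in the statement is at most
\[
1-\frac{d_n\Delta}{16}+\frac{d_n^2}{32}\leq1-\frac{d_n^2}{32}.\qedhere
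\]
\end{proof}

\end{document}
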